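# Semiglobal Exponential Force Control of Dual One-Link Flexible Arms with Uncertain Inertias, Persistent Disturbances and Input Constraints

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This article studies two Euler–Bernoulli arms that hold an object through actuators with saturation and dead zones. For unknown inertias and vanishing disturbances, an earlier neuro-adaptive design concluded uniform ultimate boundedness (UUB). Here a three-level boundary controller, operating in ideal sliding mode, drives the whole state and both contact-force errors to zero, even when the disturbances persist. It requires upper bounds on the inertias, bounded disturbances whose variation per unit time is bounded, and an explicit actuator reserve. Convergence holds for every compatible initial state in $H^4\times H^2$. With any additional Sobolev regularity it is exponential, uniformly on bounded sets, at a rate independent of the initial state and the disturbances. For identical arms this threshold cannot be lowered: below it, some states decay at best polynomially under every bounded input. For compensated dead zones and disturbances with a known Lipschitz constant, a variant of the controller works with an arbitrarily small reserve.**

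## I. Introduction

Light, compliant arms are attractive for handling fragile objects, but their vibration enters the grasping force directly. A controller must therefore regulate position and force together, with limited actuators and without an accurate value of the payload.

Endo, Matsuno and Kawasaki [2] obtained asymptotic and exponential stability for the PDE-ODE model of two grasping arms. Timoshenko arms [3] and orientation control [4] were treated later, and Mei [5] rejected matched disturbances on a single beam with a tip mass. These designs use unconstrained inputs.

The closest work is that of Hejrati [1], who brought unknown inertias, model uncertainty, saturation and dead zones into the dual-arm problem. His main result, [1, Theorem 3], states UUB for bounded uncertainties that vanish as $t\to\infty$. It leaves a residual position error and contains no estimate of the force error. Its proof also assumes that a neural network reproduces the saturation error with bounded accuracy, so the required actuator size does not appear.

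Saturation has also been studied in abstract settings. It can make the decay of a wave equation arbitrarily slow [6]. Paunonen and Seifert [7] proved polynomial decay under monotone damping, with rate $t^{-1/2}$ for classical solutions of a beam with a tip body. Marx [8] showed that saturated passive feedback preserves fractional regularity, and deduced semi-uniform input-to-state stability through Sobolev embeddings. These results do not give exact regulation under persistent disturbances.

The contributions of this work are as follows.

1) With a new controller, UUB is replaced by convergence of the state and the contact forces to their targets. Convergence is exponential for data slightly smoother than $H^4\times H^2$, and the closed loop has a unique solution (Theorem 3). Disturbances need not vanish. In exchange, we assume an actuator reserve, disturbances of locally bounded variation, and known bounds on the disturbances and inertias.

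2) The reserve is explicit. For the actuator model of [1] and disturbances with a known Lipschitz constant, it is optimal up to the case of equality (Corollary 1).

3) No bounded input gives an exponential estimate that is uniform over all initial states. For identical arms, no bounded input gives exponential convergence for all data below the $H^4\times H^2$ threshold (Theorem 4).

Several known ideas are used: integral sliding modes [9], event-triggered identification [10], comparison with an undamped motion [11], [7], and propagation of fractional regularity [8]. Two further ingredients give the exponential rate. The first is a passive output that mixes root angle and root moment. The second is a fourth-moment bound for sums over squares [12], which takes the place of the Sobolev embedding.

## II. Dynamic Equations & Preliminaries

Throughout, $i\in\{1,2\}$ labels the arms and $j\in\{1,2,3\}$ the actuators. Dots and primes denote derivatives in $t$ and in $x\in(0,l)$. The model of [1] is

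$$\rho_i(\ddot w_i-x\ddot\theta_i)+EI_iw_i''''=0,\qquad w_i(0)=w_i'(0)=w_i''(l)=0,\tag{1}$$

$$J_i\ddot\theta_i+EI_iw_i''(0)=\tau_i+d_i,\qquad m\ddot y_M+\sum_iEI_iw_i'''(l)=u+d_3,\tag{2}$$

$$y_M=l\theta_i-w_i(l)+L/2,\qquad \lambda_i=EI_iw_i'''(l)+m_i\ddot y_M.\tag{3}$$

Here $w_i$ is the deflection, $\theta_i$ the hub angle, $y_M$ the object position, $L$ a geometric constant and $\lambda_i$ the signed contact force. The mass $m$ is the sum of the object mass and the tip masses $m_i$. The uncertainties $d_j$ are treated as signals of time. As in [1], contact is assumed to persist.

The target consists of forces $\lambda_2^d=-\lambda_1^d$, shapes $w_i^d=\lambda_i^dx^2(x/3-l)/(2EI_i)$, and positions $\theta_i^d,y_M^d$ satisfying the constraint in (3). Its static loads are $\ell_i=-\lambda_i^dl$ and $\ell_3=0$. Put $y_i=x(\theta_i-\theta_i^d)-(w_i-w_i^d)$ and $a=(1/J_1,1/J_2,1/m)$. Then

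$$\rho_i\ddot y_i+EI_iy_i''''=0,\qquad y_i(0)=y_i''(l)=0,\qquad \ddot r_j=a_j(F_j+f_j),\tag{4}$$

where

$$\begin{aligned}r_i&=y_i'(0),&F_i&=EI_iy_i''(0),&f_i&=\tau_i+d_i-\ell_i,\\ r_3&=y_1(l)=y_2(l),&F_3&=\textstyle\sum_iEI_iy_i'''(l),&f_3&=u+d_3.\end{aligned}\tag{5}$$

The $r_j$ are the position errors, and the force errors are

$$\lambda_i-\lambda_i^d=m_i\ddot r_3-EI_iy_i'''(l).\tag{6}$$

Each actuator output is an unknown static function of its command. Only three commands per actuator will be used.

*Assumption 1*: There are known commands $v_j^+,v_j^0,v_j^-$ and known numbers $0<D_j<U_j$ for which the resulting net inputs satisfy

$$f_j^+(t)\ge U_j,\qquad |f_j^0(t)|\le D_j,\qquad f_j^-(t)\le-U_j.\tag{7}$$

The variation of $d_j$ on every unit interval is at most $\Gamma$, which may be unknown.

*Assumption 2*: Numbers $0<\underline a_j\le a_j$ are known. That is, the inertias have known upper bounds, however conservative.

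In [1, (19)–(20)], dead-zone inversion turns each actuator into a unit-slope saturation with unknown levels. Suppose that these levels have modulus at least $S_j$ and that $|d_j|\le D_j$. Then (7) holds with $v_j^0=\ell_j$, $v_j^\pm=\pm S_j$ and $U_j=S_j-|\ell_j|-D_j$. The condition $D_j<U_j$ becomes $S_j>|\ell_j|+2D_j$. An uncompensated dead zone is also allowed, with its effect included in $D_j$ and $U_j$.

We shall need (4) with $a$ replaced by any $b\in\mathcal A=\prod_j[\underline a_j,2a_j]$. Constants $c,C>0$ may depend on the plant, the design parameters and $\Gamma$, and are uniform in $b\in\mathcal A$.

Let $\mathcal H=L^2(0,l)^2\times\mathbb R^3$, with squared norm $\sum_i\rho_i\|y_i\|_{L^2}^2+\sum_jr_j^2/b_j$. The space

$$\mathcal W=\{y\in H^2(0,l)^2:\ y_i(0)=0,\ y_1(l)=y_2(l)\}$$

embeds densely and compactly in $\mathcal H$ through $y\mapsto(y,r(y))$. The form $\sum_iEI_i\|y_i''\|_{L^2}^2$ on $\mathcal W$ defines a self-adjoint operator $K\ge0$. Integration by parts gives

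$$Ky=\big((EI_iy_i''''/\rho_i)_i,\,(-b_jF_j)_j\big),\qquad \operatorname{dom}K=\{y\in\mathcal W\cap H^4:\ y_i''(l)=0\}.$$

Let $(\chi_n)_{n\ge0}$ be an orthonormal eigenbasis with nondecreasing eigenvalues $\omega_n^2$, and put $q_n=\langle y,\chi_n\rangle$. For $Y=(y,\dot y)$ and $\alpha\ge-1$, define $X^\alpha$ by the norm

$$\|Y\|_\alpha^2=\sum_n(1+\omega_n^2)^{1+\alpha}\big((1+\omega_n^2)q_n^2+\dot q_n^2\big).\tag{8}$$

Thus $X^{-1}$ is the energy space. Our state space is $X=X^0=\operatorname{dom}K\times\mathcal W$. Its norm $\|\cdot\|$ is equivalent to that of $H^4\times H^2$, and it controls $r_j$, $\dot r_j$, $F_j$ and $y_i'''(l)$. Weak solutions are given by

$$\ddot q_n+\omega_n^2q_n=\sum_jr_j(\chi_n)f_j.\tag{9}$$

For trajectories continuous in $X$, this is equivalent to (4), with $b$ in place of $a$, holding almost everywhere.

*Lemma 1*: The following hold.

(a) $\omega_0=0$, and $cn^2\le\omega_n\le Cn^2$ for $n\ge1$. An interval of length $h\ge1$ contains at most $C\sqrt h$ frequencies, counted with multiplicity.

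(b) For $n\ge1$, $|r_i(\chi_n)|\le C/\omega_n$ and $|r_3(\chi_n)|\le C/\sqrt{\omega_n}$.

(c) Each $\omega_n$ is within $C$ of some $\gamma_ik^2$, where $k\in\mathbb N$ and $\gamma_i=\pi^2\sqrt{EI_i/\rho_i}/(16l^2)$.

*Proof.* The kernel of $K$ is spanned by $(x,x)$. By the min–max principle, the eigenvalues for different $b\in\mathcal A$ are comparable, so $\omega_1\ge c$. The three constraints $r_j=0$ give two clamped–pinned beams. Their wave numbers solve $\tan kl=\tanh kl$, with one root $kl$ in each interval $(n\pi,n\pi+\pi/2)$, $n\ge1$. These constraints change the counting function by at most three, which proves (a).

It suffices to prove (b) and (c) for large $\omega=\omega_n$. With $k_i=(\rho_i\omega^2/EI_i)^{1/4}$, the eigenfunction on arm $i$ is

$$A_i\sin k_ix+B_i\cos k_ix+P_ie^{-k_ix}+Q_ie^{-k_i(l-x)}.$$

After normalization in $L^2$, these four functions are asymptotically orthogonal. Hence $A_i,B_i=O(1)$ and $P_i,Q_i=O(\sqrt{k_i})$. The conditions $y_i(0)=y_i''(l)=0$ improve this to $P_i,Q_i=O(1)$. Therefore $F_i=O(\omega)$ and $F_3=O(\omega^{3/2})$, and (b) follows from $\omega^2r_j=-b_jF_j$.

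The conditions $y_i(0)=0$ and $y_i'(0)=r_i$ now give $B_i=-A_i+O(\omega^{-1/2})$. The conditions at $l$ give $A_i\sin k_il+B_i\cos k_il=r_3/2$. Consequently

$$A_i\sin(k_il-\pi/4)=O(\omega^{-1/2}).$$

Normalization forces $|A_i|\ge c$ for at least one $i$. For that arm, $k_il\in\pi/4+\pi\mathbb N+O(\omega^{-1/2})$, and squaring proves (c). ∎

*Lemma 2*: Let $0\le\alpha<1/4$.

(a) $X^\alpha=X\cap(H^{4+2\alpha}\times H^{2+2\alpha})$, with norms equivalent uniformly in $b$.

(b) On an interval of length at most one, the response from rest to an input $f$ of bounded variation is continuous in $X^\alpha$. Its norm is at most $C_\alpha(\sup|f|+\operatorname{Var}f)$.

*Proof.* (a) The domains of $K^{1/2},K,K^{3/2}$ embed in $H^2,H^4,H^6$. Interpolation gives the inclusion "$\subset$".

For the converse, we use $[L^2,H_0^2]_\alpha=H^{2\alpha}$ for $\alpha<1/4$ [13, Ch. 1, §11]. The map $g\mapsto(g,0)$ is bounded from $L^2$ to $\mathcal H$ and from $H^2_0$ to $\mathcal W$. It therefore maps $H^{2\alpha}$ into $\operatorname{dom}K^{\alpha/2}$. The vectors $(0,r)$ also lie in this domain, by Lemma 1(b) and $\sum_{n\ge1}\omega_n^{2\alpha-1}<\infty$. Hence $Ky\in\operatorname{dom}K^{\alpha/2}$.

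Next, solving $v_i''=g_i$ with $v_i(0)=v_i(l)=0$ is bounded from $L^2$ to $\mathcal W$ and from $H_0^2$ to $\operatorname{dom}K$. Up to an element of $\ker K$, this operation recovers $\dot y$ from $\dot y''$. Hence $\dot y\in\operatorname{dom}K^{(1+\alpha)/2}$.

(b) Integrate by parts in the Duhamel formula for (9). For $n\ge1$, this gives

$$|\dot q_n+\mathrm i\omega_nq_n|\le C\omega_n^{-3/2}(\sup|f|+\operatorname{Var}f).$$

The series (8) then converges uniformly in time. ∎

*Lemma 3*: For $T,\delta>0$, $\Lambda\ge1$ and $\mathbf c=(c_n)\in\ell^2$,

$$\Big\|\sum_nc_ne^{\mathrm i\omega_nt}\Big\|_{L^2(0,T)}\le C_T\|\mathbf c\|,\qquad \Big\|\sum_{\omega_n\le\Lambda}c_ne^{\mathrm i\omega_nt}\Big\|_{L^4(0,T)}\le C_{T,\delta}\Lambda^\delta\|\mathbf c\|.\tag{10}$$

*Proof.* Consider first $\sum_{1\le k\le N}c_ke^{\mathrm i\gamma_ik^2t}$. The $L^2$ bound is Parseval's identity. As in [12], the mean fourth power over a period is

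$$\sum_p\Big|\sum_{k^2+h^2=p}c_kc_h\Big|^2\le\max_{p\le2N^2}\#\{(k,h):k^2+h^2=p\}\,\|\mathbf c\|^4.$$

The number of representations is at most four times the number of divisors of $p$, hence $O(p^\delta)$ for every $\delta>0$.

By Lemma 1, the indices split into boundedly many classes. In each class, $\omega_n=\gamma_ik_n^2+\epsilon_n$ with fixed $i$, distinct $k_n$ and $|\epsilon_n|\le C$. Expand $e^{\mathrm i\epsilon_nt}$ in its power series and apply the preceding bounds to each term. This costs a factor $e^{CT}$. ∎

Logarithmic fourth-moment bounds for the squares are now known [14], [15], but (10) suffices here.

Fix a design constant $\kappa>0$ and set

$$\beta_n=(1+\kappa\omega_n^2)^{1/2}\big(r_1(\chi_n),r_2(\chi_n)\big)\in\mathbb R^2.$$

Then $|\beta_n|\le C$ by Lemma 1, and $|\beta_0|\ge c$.

*Lemma 4*: There is $T\ge1$, independent of $b$, with the following property. For $\mathbf c\in\ell^2$, let $g_{\mathbf c}(t)=\sum_{n\ge1}\beta_n\operatorname{Re}(c_ne^{\mathrm i\omega_nt})$. Then every $\mathbb R^2$-valued polynomial $P$ of degree at most two satisfies

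$$\|P\|_{L^2(0,T)}+\|\mathbf c\|\le C\|P+g_{\mathbf c}\|_{L^2(0,T)}.\tag{11}$$

*Proof.* By (10), we may take $\mathbf c$ finitely supported. The constants in this proof do not depend on $T$. Consider the free motion

$$y=\sum_{n\ge1}\omega_n^{-2}(1+\kappa\omega_n^2)^{1/2}\operatorname{Re}(c_ne^{\mathrm i\omega_nt})\chi_n.$$

Its conserved energy $E=\frac12(\|\dot y\|_{\mathcal H}^2+\|K^{1/2}y\|_{\mathcal H}^2)$ is comparable to $\|\mathbf c\|^2$. Its root angles $\bar r=(r_1,r_2)$ satisfy $\ddot{\bar r}=-g_{\mathbf c}$.

We use the multiplier of [1, (69)], $N_i=\rho_i\int_0^l(x-l)\dot y_i(y_i'-r_i)\,dx$, for which $|N_i|\le CE$. Integration by parts gives

$$\dot N_i=-\tfrac32EI_i\|y_i''\|_{L^2}^2-\tfrac12\rho_i\|\dot y_i\|_{L^2}^2+\tfrac l2EI_iy_i''(0)^2-\rho_i\dot r_i\int_0^l(x-l)\dot y_i\,dx.$$

Hence $\dot N_i\le-\frac32EI_i\|y_i''\|_{L^2}^2+C(\ddot r_i^2+\dot r_i^2)$. Also,

$$\tfrac d{dt}\langle y,\dot y\rangle=2E-2\sum_iEI_i\|y_i''\|_{L^2}^2.$$

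Integrating both relations yields $TE\le CE+C\int_0^T(|\ddot{\bar r}|^2+|\dot{\bar r}|^2)\,dt$. A further integration by parts gives $\int_0^T|\dot{\bar r}|^2dt\le CE+C\sqrt{TE}\,\|\ddot{\bar r}\|_{L^2}$. Therefore

$$\|g_{\mathbf c}\|_{L^2}^2\ge(cT-C)\|\mathbf c\|^2.$$

Since $\sum_{n\ge1}\omega_n^{-2}<\infty$, the function $g_{\mathbf c}$ has a primitive bounded by $C\|\mathbf c\|$. Integration by parts and rescaling of $P$ give $|\int_0^TP\cdot g_{\mathbf c}|\le CT^{-1/2}\|P\|_{L^2}\|\mathbf c\|$. Taking $T$ large proves (11). ∎

This $T$ is fixed from now on.

## III. Controller Design & Stability Analysis

The design has two loops. The posture loop stabilizes a virtual plant whose inertias are known. The sliding and adaptation loop makes the real plant move exactly like the virtual one. The two are then assembled.

### A. Posture Loop Control Design

The *virtual plant* is (4) with $a$ replaced by $b\in\mathcal A$ and $f=(\sigma_1,\sigma_2,0)$. Let $\operatorname{sat}$ be the componentwise projection onto $[-1,1]$. For gains $k_p,k_d,\varepsilon>0$, define

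$$\xi_i=r_i-\kappa b_iF_i,\qquad \sigma=-\phi(\xi)-\psi(\dot\xi),\tag{12}$$

where $\phi(v)=\varepsilon\operatorname{sat}(k_pv)$ and $\psi(v)=\varepsilon\operatorname{sat}(k_dv)$. Thus $|\sigma_i|\le2\varepsilon$.

Put $z_n=(1+\kappa\omega_n^2)^{1/2}q_n$ and $\zeta_n=\dot z_n+\mathrm i\omega_nz_n$. Since $\xi$ consists of the two root components of $(1+\kappa K)y$,

$$\dot\zeta_n=\mathrm i\omega_n\zeta_n+\beta_n\cdot\sigma,\qquad \xi=\sum_n\beta_nz_n.\tag{13}$$

Let $\nabla\Phi=\phi$ with $\Phi(0)=0$, and choose the Lyapunov function

$$V=\mathcal E_b+\Phi(\xi),\qquad \mathcal E_b=\tfrac12\sum_n|\zeta_n|^2.\tag{14}$$

Because $|\beta_0|\ge c$ and $\sum_{n\ge1}\omega_n^{-2}\le C$, the quantity $\mathcal E_b+|\xi|^2$ is comparable to $\|Y\|^2$. Hence

$$V\le C\|Y\|^2,\qquad \|Y\|^2\le C(V+V^2).\tag{15}$$

A subscript $\varrho$ on a constant allows additional dependence on $\alpha$ and on a bound $\|Y(0)\|_\alpha\le\varrho$.

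**Theorem 1.** For each $Y(0)\in X$, the virtual plant under (12) has a unique solution $Y\in C([0,\infty);X)$ with $\xi\in H^1_{\rm loc}([0,\infty))$. Along it, $V$ is nonincreasing and $\|Y(t)\|\to0$. Moreover, there is $\mu>0$, independent of $b$, $\alpha$ and $\varrho$, such that $0<\alpha<1/4$ and $\|Y(0)\|_\alpha\le\varrho$ imply

$$\|Y(t)\|\le C_\varrho e^{-\mu t}\|Y(0)\|,\qquad \|Y(t)\|_{\alpha/2}\le C_\varrho.\tag{16}$$

**Proof.** In Steps 1–3, $\alpha=0$ is allowed.

*Step 1: Well-posedness.* Let $\sigma\in L^2_{\rm loc}$ be arbitrary. The dual of the first bound in (10) gives

$$\big\|\big(\zeta_n(t+h)-e^{\mathrm i\omega_nh}\zeta_n(t)\big)_n\big\|\le C\|\sigma\|_{L^2(t,t+h)},\qquad 0\le h\le T.\tag{17}$$

In particular, $Y$ is continuous in $X$.

The transfer function from $\sigma$ to $\dot\xi$ is $\sum_n\beta_n\beta_n^\top s/(s^2+\omega_n^2)$. On the line $\operatorname{Re}s=\nu\ge1$, the norms of its terms sum to at most

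$$C\sum_n\big(\nu^2+(|\operatorname{Im}s|-\omega_n)^2\big)^{-1/2}\le C\sum_{k\ge0}(2^k\nu)^{-1/2}\le C\nu^{-1/2},$$

by Lemma 1(a). Write $|v|_\nu=\|e^{-\nu t}v\|_{L^2(0,\infty)}$, and let $|\sigma|_\nu<\infty$. By (10), Plancherel's theorem and dominated convergence, $\sum_n\beta_n\dot z_n$ converges in this norm. Thus $\xi\in H^1_{\rm loc}$, and

$$|\xi|_\nu+|\dot\xi|_\nu\le C\|Y(0)\|+C\nu^{-1/2}|\sigma|_\nu.\tag{18}$$

Passing to the limit in finite sums also gives $\dot{\mathcal E}_b=\sigma\cdot\dot\xi$.

For large $\nu$, the causal map $\sigma\mapsto-\phi(\xi)-\psi(\dot\xi)$ is a contraction. This gives existence, uniqueness, and Lipschitz dependence on $Y(0)$ over $[0,T]$. Moreover, $\dot V=-\psi(\dot\xi)\cdot\dot\xi$, so

$$\mathcal D(t):=V(t)-V(t+T)\ge c\int_t^{t+T}\min(|\dot\xi|^2,|\dot\xi|).\tag{19}$$

*Step 2: Comparison with a frozen input.* Fix $t$ and put $\sigma^0=-\phi(\xi(t))$. Apply this constant input to the state $Y(t)$. After time $\tau$, the resulting output velocity is

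$$g(\tau)=\beta_0(\dot z_0+\tau\beta_0\cdot\sigma^0)+g_{\mathbf c}(\tau),\qquad c_n=\zeta_n-\mathrm i\,\frac{\beta_n\cdot\sigma^0}{\omega_n},$$

where all coefficients are evaluated at $t$. Define

$$\mathcal R^2=\dot z_0^2+|\beta_0\cdot\sigma^0|^2+\|\mathbf c\|^2.$$

On $[t,t+T]$, (19) gives $\|\psi(\dot\xi)\|_{L^2}\le C\sqrt{\mathcal D}$ and $\|\dot\xi\|_{L^1}\le C(\sqrt{\mathcal D}+\mathcal D)$. Since $\phi$ is bounded and Lipschitz, it follows that $\|\sigma-\sigma^0\|_{L^2}\le C\sqrt{\mathcal D}$. By (18), $\|g-\dot\xi(t+\cdot)\|_{L^2(0,T)}\le C\sqrt{\mathcal D}$. Using also $\mathcal D\le V(0)$, we obtain

$$\int_0^T\min(|g|^2,1)\le C\mathcal D,\qquad \|g\|_{L^1(0,T)}\le C_\varrho\sqrt{\mathcal D}.\tag{20}$$

Apply Lemma 4 first to $g$ and then to $\int_0^\tau g$. This gives

$$\mathcal R\le C\|g\|_{L^2(0,T)},\qquad |\dot z_0|+|\beta_0\cdot\sigma^0|+\|(c_n/\omega_n)_n\|\le C_\varrho\sqrt{\mathcal D}.\tag{21}$$

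For $n\ge1$ we have $\operatorname{Im}c_n=\omega_nz_n-\beta_n\cdot\sigma^0/\omega_n$. Also, $\xi\cdot\phi(\xi)=-\sum_n z_n\,\beta_n\cdot\sigma^0$. Eliminating $\beta_n\cdot\sigma^0$ for $n\ge1$ yields

$$\xi\cdot\phi(\xi)+\sum_n\omega_n^2z_n^2=-z_0\,\beta_0\cdot\sigma^0+\sum_{n\ge1}\omega_nz_n\operatorname{Im}c_n.$$

Since $\Phi(\xi)\le\xi\cdot\phi(\xi)$ and $\dot z_n=\operatorname{Re}c_n$, this gives $V\le C\|Y\|\mathcal R$. By (15),

$$\min(V,1)\le C\mathcal R^2.\tag{22}$$

Eliminating $z_n$ instead, and dropping a nonpositive sum, yields

$$\xi\cdot\phi(\xi)\le|z_0||\beta_0\cdot\sigma^0|+C\sum_{n\ge1}\frac{|c_n|}{\omega_n}\le C_\varrho\mathcal D^{1/4}.\tag{23}$$

The last step uses (21) and $\sum|c_n|/\omega_n\le C\|\mathbf c\|^{1/2}\|(c_n/\omega_n)_n\|^{1/2}$, which follows from $\sum_{n\ge1}1/\omega_n\le C$.

*Step 3: Propagation of regularity.* By (23) and the $L^1$ bound on $\dot\xi$, there is $\delta_\varrho>0$ such that $\mathcal D(t)\le\delta_\varrho$ implies $k_p|\xi|\le1$ on $[t,t+T]$. Since $\sum_k\mathcal D(kT)\le V(0)$, the function $\phi$ acts linearly on all but $C_\varrho$ of the windows $[kT,(k+1)T]$.

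For $0<h\le1$, let $\tilde Y=Y(\cdot+h)-Y$ and $\tilde\xi=\xi(\cdot+h)-\xi$. The function $\mathcal E_b(\tilde Y)+\frac12\varepsilon k_p|\tilde\xi|^2$ is comparable to $\|\tilde Y\|^2$. If $\phi$ acts linearly on windows $k$ and $k+1$, this function is nonincreasing on window $k$, because $\psi$ is monotone. On any other window it grows by at most a fixed factor, by Lipschitz dependence. Hence

$$\|Y(t+h)-Y(t)\|\le C_\varrho\|Y(h)-Y(0)\|\qquad(t\ge0).$$

Put $\Omega(t,h)^2=\sum_n|e^{\mathrm i\omega_nh}-1|^2|\zeta_n(t)|^2$. Since $\sigma$ and $\dot z_0$ are bounded, (17) now gives $\Omega(t,h)\le C_\varrho(\Omega(0,h)+\sqrt h)$. For $\omega>\Lambda\ge2$, the mean of $|e^{\mathrm i\omega h}-1|^2$ over $0<h<2/\Lambda$ is at least one. Together with $|c_n-\zeta_n|\le C/\omega_n$, this proves

$$\sup_{t\ge0}\sum_{\omega_n>\Lambda}\big(|\zeta_n|^2+|c_n|^2\big)\le C_\varrho\Big(\sup_{h\le2/\Lambda}\Omega(0,h)^2+\Lambda^{-1}\Big).\tag{24}$$

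The right side tends to zero as $\Lambda\to\infty$. Since $\mathcal D(t)\to0$, (21) and (24) give $\mathcal R(t)\to0$. By (22) and (15), $\|Y(t)\|\to0$.

If $0<\alpha<1/4$, then $\Omega(0,h)\le C_\varrho h^\alpha$. The right side of (24) is then at most $C_\varrho\Lambda^{-2\alpha}$, and dyadic summation gives the second bound in (16).

*Step 4: Exponential rate.* Let $0<\alpha<1/4$, and fix $t$ with $\mathcal R>0$. Write $g=g_1+g_2$, where $g_2$ contains the frequencies above $\Lambda\ge2$. By (10) and (24),

$$\|g_1\|_{L^4}^4\le C_\varrho\Lambda^{\alpha/2}\mathcal R^4,\qquad \|g_2\|_{L^2}^2\le C_\varrho\Lambda^{-2\alpha}.$$

For every $N\ge1$ we have, pointwise,

$$|g_1|^2\le N^2\min(|g_1|^2,1)+\frac{|g_1|^4}{N^2}\le2N^2\min(|g|^2,1)+2N^2|g_2|^2+\frac{|g_1|^4}{N^2}.$$

Combining these bounds with (20) and (21) gives

$$\mathcal R^2\le C_0N^2\mathcal D+C_1N^2\Lambda^{-2\alpha}+C_1\Lambda^{\alpha/2}\mathcal R^4/N^2.\tag{25}$$

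Here $C_1$ depends on $(\alpha,\varrho)$, but $C_0$ does not.

Choose $N=\max(1,\mathcal R/\delta)$ and $\Lambda^\alpha=2\sqrt{C_1}\,N/\mathcal R$. The second term on the right of (25) equals $\mathcal R^2/4$. The third is at most $\sqrt2\,C_1^{5/4}\delta^{3/2}\mathcal R^2$. Fix $\delta=\delta(\alpha,\varrho)$ so small that this is at most $\mathcal R^2/4$ and that $\Lambda\ge2$. Then

$$\min(\mathcal R^2,\delta^2)=\mathcal R^2/N^2\le2C_0\mathcal D.$$

By (22), there are $v_\varrho>0$ and a constant $c_0\in(0,1)$, independent of $(\alpha,\varrho)$, such that

$$V(t+T)\le V(t)-c_0\min(V(t),v_\varrho).$$

This also holds when $\mathcal R=0$, since then $V=0$. After at most $C_\varrho$ windows, $V\le v_\varrho$. Each later window reduces $V$ by the factor $1-c_0=:e^{-2\mu T}$. Together with (15), this proves (16). ∎

### B. Sliding and Adaptation Loop Design

Choose $\eta>1$ and $\varepsilon>0$ so that $\bar R_j=\eta^2D_j$ satisfies

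$$\bar R_i+4\varepsilon<U_i,\qquad \bar R_3<U_3.\tag{26}$$

This is possible by Assumption 1. The gains $\kappa,k_p,k_d>0$ are arbitrary.

The controller stores estimates $\hat a_j$ and thresholds $R_j$, initialized at $\underline a_j$ and $\bar R_j$. At time zero, and whenever a phase ends, it starts one of the following phases. The starting time is denoted by $t_0$.

*Sliding phase*: This is selected if $|F_j(t_0)|<R_j$ for all $j$. Compute $\sigma_1,\sigma_2$ from (12) with $b=\hat a$, and put $\sigma_3=0$. Define the integral sliding variables and commands

$$s_j(t)=\dot r_j(t)-\dot r_j(t_0)-\hat a_j\int_{t_0}^t(F_j+\sigma_j),\qquad v_j=\begin{cases}v_j^-,&s_j>0,\\ v_j^+,&s_j<0.\end{cases}\tag{27}$$

The phase ends when some $|F_j|$ reaches $R_j$.

*Test phase*: Otherwise, take the smallest $j$ with $|F_j(t_0)|\ge R_j$, and give all three actuators their commands $v^0$. The $n$th test ends at $t_1$, the earlier of $t_0+2^{-n}$ and the first time at which $|F_j|=R_j/\eta$. The update laws are

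$$\hat a_j\leftarrow\max\Big\{\underline a_j,\ \frac{\dot r_j(t_1)-\dot r_j(t_0)}{\int_{t_0}^{t_1}F_j}\Big\},\qquad R_j\leftarrow\eta R_j.\tag{28}$$

The measurements are the root angles, the three velocities $\dot r_j$, the root moments with their rates, and the total tip shear. As in [1], $EI_i$ and $l$ are known. The rate of the tip shear, which [1] uses, is not required.

A *closed-loop solution* is a solution of (4) that is continuous in $X$ and obeys these rules. On each sliding phase, we require $F_1,F_2$ to be locally $H^1$, up to the starting time. The relay is understood in Filippov's sense: $f_j\in[f_j^-,f_j^+]$ when $s_j=0$.

**Theorem 2.** Under Assumptions 1 and 2, every phase started from a state in $X$ has a unique solution. Throughout,

$$|\hat a_j/a_j-1|\le\bar R_j/R_j\le1,\tag{29}$$

so $\hat a\in\mathcal A$. During a sliding phase, $s\equiv0$ and $Y$ is the virtual solution of Theorem 1 with $b=\hat a$.

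**Proof.** Initially, (29) follows from Assumption 2. A test has a unique solution by Lemma 2(b), and positive duration by continuity. During it, $F_j$ keeps its sign and $|F_j|\ge R_j/\eta$. By (4), the quotient in (28) has relative error at most $\eta D_j/R_j=\bar R_j/(\eta R_j)$. Taking the maximum with $\underline a_j\le a_j$ cannot increase this error. Thus the update preserves (29).

In a sliding phase, $\dot s_j=a_j(f_j-f_j^{\rm eq})$, where

$$f_j^{\rm eq}=(\hat a_j/a_j-1)F_j+(\hat a_j/a_j)\sigma_j.$$

By (26), (29) and $|F_j|\le R_j$, we have $|f_j^{\rm eq}|<U_j$. Hence (7) and (27) give $s_j\dot s_j\le0$. Since $s_j(t_0)=0$, it follows that $s_j\equiv0$. Therefore $\ddot r_j=\hat a_j(F_j+\sigma_j)$, and every solution is the virtual one.

Conversely, the virtual solution solves (4) with $f_j=f_j^{\rm eq}\in[f_j^-,f_j^+]$ until a threshold is reached. This proves existence. ∎

### C. Convergence Analysis

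**Theorem 3.** Suppose that Assumptions 1 and 2 hold, and apply the controller (12), (26)–(28) to the arms (1)–(3).

(a) For every $Y(0)\in X$ there is a unique global closed-loop solution. It contains at most $C\log(2+\|Y(0)\|)$ tests.

(b) The target is Lyapunov stable in $X$. For every $Y(0)\in X$, we have $\|Y(t)\|\to0$ and $\lambda_i(t)\to\lambda_i^d$.

(c) Let $0<\alpha<1/4$ and $\|Y(0)\|_\alpha\le\varrho$. Then, for almost every $t\ge0$,

$$\|Y(t)\|+\sum_i|\lambda_i(t)-\lambda_i^d|\le C_\varrho e^{-\mu t}\|Y(0)\|.\tag{30}$$

The rate $\mu$ is independent of $\alpha$, $\varrho$ and the disturbances. The constant $C_\varrho$ is uniform over all disturbances satisfying Assumption 1 with the same bounds.

By Lemma 2(a), part (c) covers every state in $X$ with any positive amount of additional Sobolev regularity.

**Proof.** *Step 1: The number of tests.* In physical variables,

$$2\mathcal E_b=\|\dot y\|_{\mathcal H}^2+\|K^{1/2}y\|_{\mathcal H}^2+\kappa\|K^{1/2}\dot y\|_{\mathcal H}^2+\kappa\|Ky\|_{\mathcal H}^2.$$

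The only part that depends on $b$ is $\sum_j(\dot r_j^2/b_j+\kappa b_jF_j^2)$. To compare the two kinds of phase, define

$$\Pi=1+\mathcal E_a+\tfrac12\sum_j(\hat a_j^{-1}-a_j^{-1})\dot r_j^2+\Phi(r_1,r_2).$$

By (29), $\Pi\ge1+\mathcal E_a/2$, so $|F_j|+|\dot r_j|\le C\sqrt\Pi$. We estimate the growth of $\Pi$ in three situations.

During sliding, with $V$ formed using $b=\hat a$,

$$\Pi-1-V=\tfrac\kappa2\sum_j(a_j-\hat a_j)F_j^2+\Phi(r_1,r_2)-\Phi(\xi).$$

Here $|a_j-\hat a_j||F_j|\le a_j\bar R_j$, and $\Phi$ is Lipschitz. The right side is therefore at most $C\sqrt\Pi$ in modulus, which gives $|\sqrt\Pi-\sqrt{1+V}|\le C$. Since $V$ is nonincreasing, $\sqrt\Pi$ grows by at most $C$ over the whole phase.

During the $n$th test, $\sqrt{\mathcal E_a}$ grows by at most $C$. Indeed, free motion conserves it, and Lemma 2(b) bounds the forced part. The quantities $r_j$ and $\dot r_j$ change by at most $C2^{-n}\sqrt{\Pi(t_0)}$. Hence $\sqrt\Pi\le(1+C2^{-n})\sqrt{\Pi(t_0)}+C$.

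At the update, (29) shows that $1/\hat a_j$ changes by at most $C/R_j$. Thus $\Pi$ grows by a factor of at most $1+C/R_j$.

Let $\Pi_n$ be the value at the start of test $n$. Put $\epsilon_n=2^{-n}+1/R_j$, where $R_j$ is the threshold of the channel tested then. The three estimates give

$$\sqrt{\Pi_{n+1}}\le(1+C\epsilon_n)\big(\sqrt{\Pi_n}+C\big).$$

Each threshold grows geometrically, so $\sum_n\epsilon_n\le C$. Consequently $\sqrt{\Pi_n}\le C(\|Y(0)\|+n)$.

Some channel occurs at least $n/3$ times among the first $n$ tests. At the start of the last of these, $|F_j|\ge\bar R_j\eta^{n/3-1}$. Hence

$$\eta^{n/3}\le C(\|Y(0)\|+n),$$

and $n\le C\log(2+\|Y(0)\|)$. Every finite sliding phase is followed by a test. There are therefore finitely many phases, and the last is an infinite sliding phase. Together with Theorem 2, this proves (a).

*Step 2: Stability and convergence.* In every sliding phase, $\ddot r_3=\hat a_3F_3$, so (6) gives $|\lambda_i-\lambda_i^d|\le C\|Y\|$. Theorem 1, applied to the last phase, proves convergence.

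By (15), there is $c_*>0$ such that $\|Y(0)\|\le c_*$ keeps the virtual solution below all initial thresholds, with $\|Y(t)\|\le C\|Y(0)\|$. No test then occurs. This proves (b).

*Step 3: The uniform estimate.* If no test occurs, (30) follows from (16). Otherwise, $\|Y(0)\|>c_*$.

By Step 1, there are at most $C_\varrho$ phases. For $0<\alpha'<1/4$, a test maps bounded subsets of $X^{\alpha'}$ into bounded subsets of $X^{\alpha'}$, by Lemma 2(b). A sliding phase maps them into bounded subsets of $X^{\alpha'/2}$, by (16). These spaces do not depend on $\hat a$, by Lemma 2(a). Hence $\sup_t\|Y(t)\|_{\alpha'}\le C_\varrho$ for some $\alpha'=\alpha'(\alpha,\varrho)>0$.

Theorem 1 now gives $\|Y(t)\|\le C_\varrho e^{-\mu(t-t_0)}$ in each sliding phase, with the same $\mu$. Such a phase can end only when some $|F_j|\ge\bar R_j$, so each finite phase lasts at most $C_\varrho$. Thus the last phase starts by time $C_\varrho$. Before then, the state and the force errors are bounded by $C_\varrho$, by (4) and (6).

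The left side of (30) is therefore at most $C_\varrho e^{-\mu t}$. Since $\|Y(0)\|>c_*$, this proves (c). ∎

*Remark 1*: If the inertias are known, take $\hat a=a$ and omit the thresholds and tests. Then $f^{\rm eq}=\sigma$. The conclusions hold for all bounded measurable disturbances satisfying the two outer inequalities of (7), with $U_i>2\varepsilon$ and $U_3>0$.

For the actuators of [1], a different test removes the factor two from the condition $S_j>|\ell_j|+2D_j$.

**Corollary 1.** Let each actuator be a unit-slope saturation whose levels have modulus at least a known $S_j$. Suppose that Assumption 2 holds, and that $|d_j|\le D_j$ and $d_j$ is $\Gamma$-Lipschitz, with known $D_j,\Gamma>0$. If

$$S_j>|\ell_j|+D_j\qquad(j=1,2,3),\tag{31}$$

then the conclusions of Theorem 3 hold with the test described below. Conversely, suppose that some actuator has levels $\pm S_j$ with $S_j<|\ell_j|+D_j$. Then no controller achieves $\|Y(t)\|\to0$ for all such disturbances.

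**Proof.** Put $U_j=S_j-|\ell_j|-D_j$, $v_j^\pm=\pm S_j$ and $\eta=2$. Choose any $\bar R_j,\varepsilon>0$ satisfying the inequalities (26).

In the $n$th test, give channel $j$ the commands $\ell_j+U_j$ and $\ell_j-U_j$ on two consecutive intervals. The other channels receive their static loads. None of these commands saturates. Each interval ends when $F_j$ has moved by $U_j/3$ from its value at the start of that interval, or at the latest after time

$$h=\min\{2^{-n-1},\ U_j\bar R_j/(4\Gamma R_j)\}.$$

Let $[\cdot]$ denote the mean over the first interval minus the mean over the second. Then

$$[\ddot r_j]=a_j\big(2U_j+[F_j]+[d_j]\big),\qquad |[F_j]|\le U_j,\qquad |[d_j]|\le2\Gamma h.$$

Use the quotient $[\ddot r_j]/(2U_j+[F_j])$ in (28); its numerator is computed from three velocity samples. Its relative error is at most $2\Gamma h/U_j\le\bar R_j/(2R_j)$, so (29) is preserved. The test lasts at most $2^{-n}$, and its inputs have uniformly bounded size and variation. The proofs of Theorems 2 and 3 use no other property of a test.

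For the converse, a suitable constant disturbance keeps $f_j$ of one sign and bounded away from zero, whatever the command. By (4), $F_j$ and $\dot r_j$ cannot then both tend to zero. ∎

### D. Limits of Bounded Control

Let $E=\frac12(\|\dot y\|_{\mathcal H}^2+\|K^{1/2}y\|_{\mathcal H}^2)$ be the mechanical energy, with $b=a$. The next result applies to all bounded measurable inputs, including those computed with full knowledge of the plant.

**Theorem 4.** Fix $\bar f>0$ and consider inputs with $|f(t)|\le\bar f$.

(a) No controller gives $\|Y(t)\|\le Ce^{-\mu t}\|Y(0)\|+h$ for all $t\ge0$ and all smooth states in $X$, with fixed $C,\mu,h>0$.

(b) Suppose that the arms have equal $EI_i$, $\rho_i$ and $J_i$. Let $-1\le\alpha<0$ and $1+\alpha<p<1$. There are states of arbitrarily small $X^\alpha$ norm for which every such input satisfies

$$E(t)\ge c'\,t^{-2p/(1-p)}\quad\text{for all large }t,$$

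where $c'>0$ depends on the state and on $\bar f$.

**Proof.** (a) From $\dot E=f\cdot\dot r$ we get $\sqrt{E(t)}\ge\sqrt{E(0)}-C\bar ft$. Take $Y(0)=NY_*$, where $Y_*$ is smooth and has positive energy. Divide the proposed estimate by $N$, and let first $N\to\infty$ and then $t\to\infty$. This gives $E(Y_*)=0$, a contradiction.

(b) Exchanging the arms commutes with $K$. The antisymmetric modes satisfy $y_2=-y_1$, hence $r_3=0$. Their frequencies $\tilde\omega_n$ are comparable to $n^2$, by the comparison used in Lemma 1(a).

Give the antisymmetric modes with $n=2^k$ the initial velocities $\delta\tilde\omega_n^{-p}$, and set all other initial coefficients to zero. Since $p>1+\alpha$, this state has $X^\alpha$ norm $O(\delta)$. By (9) and Lemma 1(b), each of these frequencies $\omega$ satisfies

$$\sqrt{2E(t)}\ge\delta\omega^{-p}-C\bar ft/\omega.$$

Choose the smallest of them with $\delta\omega^{1-p}\ge2C\bar ft$. Successive frequencies in this sequence have bounded ratios, so $\omega=O(t^{1/(1-p)})$. Then $\sqrt{2E(t)}\ge\delta\omega^{-p}/2$ proves the claim. ∎

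## IV. Numerical Example

This section evaluates the design conditions for the data of [1]; no simulation is reported. The equivalent saturation levels there are $S_i=2$ N·m and $S_3=0.3$ N. With $l=0.2$ m and $|\lambda_i^d|=0.5$ N, the static torque is $|\ell_i|=0.1$ N·m. The admissible amplitudes of persistent disturbances are as follows.

| Result | Root disturbance | End-effector disturbance |
|---|---|---|
| Theorem 3 (bounded variation) | $D_i<0.95$ N·m | $D_3<0.15$ N |
| Corollary 1 (known Lipschitz constant) | $D_i<1.9$ N·m | $D_3<0.3$ N |
| Necessary for any controller | $D_i\le1.9$ N·m | $D_3\le0.3$ N |

For example, $D_i=0.5$ and $D_3=0.1$ give $U_i=1.4$ and $U_3=0.2$. The choice $\eta=1.2$, $\varepsilon=0.15$ satisfies (26), because $1.32<1.4$ and $0.144<0.2$. The arms in this example are identical, so Theorem 4(b) also applies.

## Conclusion

Under an explicit actuator reserve, known inertia bounds and disturbances of bounded variation per unit time, bounded boundary inputs regulate the position and grasping force of the dual flexible arms exactly. Convergence holds for all compatible $H^4\times H^2$ data and is semiglobally exponential above that regularity. For identical arms, exponential convergence for all data is impossible below it. Whether it holds at the threshold itself is not decided here. The analysis assumes ideal sliding and exact measurements, so finite switching frequency and sensor noise remain to be treated.
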